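\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\xof}{\widetilde{x}}
\newcommand{\xav}{\bar{x}}
\newcommand{\lr}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[2]{\|#1\|_{[#2]}}
\newcommand{\regy}{\boldsymbol{\alpha}\textsc{-Reg}^{y}}
\newcommand{\OFTL}{\textsc{OptimisticFTL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\err}{err}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{Optimal Acceleration through Log-Concave Hints\\ in the Fenchel Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

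\begin{document}
\maketitle

\begin{abstract}
We study the number of gradient queries needed to minimize an $L$-smooth convex function. Optimistic no-regret dynamics in the Fenchel game reach error $O(L\|x^*-x_0\|_2^2/T^2)$ after $T$ queries. We show that, with a better optimistic guess, the distance in this bound can be replaced by the smaller quantity $\min\{\|u\|_1/\sqrt T+\|v\|_2 : u+v=x^*-x_0\}$. The new bound has no logarithmic factor and does not depend on the dimension. It extends to $\ell_q$ norms and to H\"older and nonsmooth objectives. In dimension at least a constant times $T$, we prove that it is optimal up to a constant on every convex body invariant under permutations and sign changes. In particular, the minimax error on the $\ell_1$ ball of radius $R$ is $\Theta(LR^2/T^3)$. The best previous upper bound was larger by a factor $\log T\log d$, and it was open whether this factor is needed. We likewise close the logarithmic gaps left in Guzm\'an's $\ell_p/\ell_q$ problem. The guess is an average under a log-concave measure whose total mass falls by a constant factor each time the guess is wrong.
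\end{abstract}

\section{Introduction}

No-regret learning gives a modular way to design optimization algorithms. To minimize a convex function $f$ over a convex set $\K\subseteq\reals^d$, one lets two online learners play the \emph{Fenchel game}, whose payoff is
\begin{equation}\label{eq:game}
g(x,y)=\lr{x}{y}-f^*(y),
\end{equation}
and outputs a weighted average of the moves of the $x$-player \cite{AW17,ALLW18}. Wang and Abernethy \cite{WA18} showed that Nesterov's method \cite{N83} arises in this way. Their $y$-player is \emph{optimistic} \cite{RS13}: it bets that the $x$-player will repeat its last move. Their main theorem gives error $O(LD/T^2)$ for $L$-smooth $f$, where $D\ge\frac12\|x^*-x_0\|^2$ bounds a Bregman divergence to the minimizer $x^*$.

This rate is optimal on a Euclidean ball, but not on thinner sets. On the $\ell_1$ ball of radius $R$, with Euclidean smoothness, the known lower bound is of order $LR^2/T^3$ \cite{GN15}. Guzm\'an \cite{G15} asked for the true rate on $\ell_p$ balls when smoothness is measured in $\ell_q$. The exponents were found recently by Mart\'inez-Rubio et al.\ \cite{MBGM26b} and, for $(p,q)=(1,2)$, by Loginov et al.\ \cite{L26}. The latter prove that, for $d>T$, the minimax error on the $\ell_1$ ball satisfies
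\begin{equation}\label{eq:sota}
\frac{LR^2}{16(T+1)^3}\;\le\;\Err_T\;\le\;\frac{2^{35}LR^2\log(2T)\log(2d)}{T^3},
\end{equation}
and they ask whether the logarithms are necessary. The upper bounds of both papers depend on $d$. For fixed $T$ and large $d$, they give nothing beyond the classical rate.

We remove the logarithms by strengthening the theorem of \cite{WA18} itself. For $1<q\le2$ and $n\ge1$, define the \emph{split norm}
\begin{equation}\label{eq:split}
\sn{x}{n}:=\min_{u+v=x}\;n^{1/q-1}\|u\|_1+\|v\|_q .
\end{equation}
This is Peetre's $K$-functional between $\ell_q$ and $\ell_1$ \cite{BL76}. It is at most $\|x\|_q$, and it is much smaller when most of $x$ sits on far fewer than $n$ coordinates. Our results are as follows.
\begin{enumerate}
\item If $f$ is $L$-smooth in $\ell_q$, then on any closed convex $\K$, including $\reals^d$, we obtain
\[
f(\hat x)-f(x^*)\le c_q\,\frac{L\,\sn{x^*-x_0}{T}^2}{T^2}
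\]
with $T$ queries (Theorem~\ref{thm:main}). The constant depends only on $q$. Given a target accuracy, the algorithm needs no information about $x^*$. The theorem also covers H\"older and nonsmooth objectives.
\item We prove a matching lower bound on every convex body invariant under permutations and sign changes, in dimension at least a constant times $T$ (Theorem~\ref{thm:sym}). So on these bodies the split norm determines the oracle complexity.
\item We deduce that the lower bound in \eqref{eq:sota} has the right order. More generally, we find the minimax error in Guzm\'an's problem up to constants for all $1\le p\le 2$ and $p<q\le\infty$ (Corollary~\ref{cor:lp}). For $q<2$ and $q=\infty$ this also requires removing a logarithm from the lower bound technique of \cite{GN15}.
\item For an arbitrary convex body in Euclidean space we prove a bound in terms of Gaussian width, again without logarithms. It gives the minimax rate on Schatten balls (Section~\ref{sec:width}).
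\end{enumerate}
These are results on oracle complexity. Our optimistic guess is an integral against a log-concave density, and we make no claim about running time. Our lower bounds are for deterministic algorithms.

\textbf{Related works:}
The methods of \cite{MG26,MBGM26b,L26} are level methods \cite{LNN95,Lan15}. They keep a shrinking convex set, follow a stable center of it, and bound the total length of the center's path, as in nested convex body chasing \cite{BKLLS20}. The nonsmooth case is also treated, through an online game, in \cite{MBGM26a}. Our outer loop is essentially the accelerated level method of \cite{L26}, including its rejection of long moves, written as a game. What is new is the center and its analysis. We count long moves instead of bounding the path length, which necessarily carries a logarithm (see the remark in Section~\ref{sec:rate}). Rates without logarithms were known for \emph{quadratic} objectives, through Huber-type regularizers and learning the Hessian \cite{O26,L26}. Chen, Liang and Wang \cite{CLW26} use Laplace perturbations to remove the logarithms from the competitive ratio of nested chasing. That ratio measures radius and movement in the same norm and grows with $d$.

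Our potential function is a variant of the Wills functional \cite{M91,V96} with exponential instead of Gaussian tails. Volumes and centroids of inflated sets have been used in contextual search \cite{LPS21,G21}, and weighted centroids in chasing \cite{BKLLS20}. The idea of deriving concentration from the Pr\'ekopa--Leindler inequality is Maurey's \cite{Mau91}. Our lower bound uses the resisting oracle of \cite{GN15} with a different smoothing of the maximum. Soft maxima adapted to the order of the coordinates also appear in \cite{GKNS21}.

\section{Preliminaries}

\paragraph{Convex functions and oracles.}
Let $f:\reals^d\to\reals$ be convex, with conjugate $f^*(y)=\sup_x\lr xy-f(x)$. A query at $x$ returns $f(x)$ and a subgradient $\nabla f(x)$. For $\kappa\in[1,2]$, we call $f$ \emph{$(\kappa,L)$-smooth} in a norm $\|\cdot\|$ if $\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|^{\kappa-1}$ for all distinct $x,x'\in\K$. Ordinary smoothness is the case $\kappa=2$, and a $G$-Lipschitz function is $(1,2G)$-smooth. Integrating along a segment gives
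\begin{equation}\label{eq:descent}
f(x')\le f(x)+\lr{\nabla f(x)}{x'-x}+\tfrac L\kappa\|x'-x\|^\kappa\qquad(x,x'\in\K).
\end{equation}
The \emph{minimax error} $\Err_T(\K)$ is the infimum, over deterministic algorithms that make $T$ queries in $\reals^d$ and output $\hat x\in\K$, of the worst value of $f(\hat x)-\min_\K f$ over this class. We write $B_p$ for the unit ball of $\ell_p$ and $q^*$ for the exponent conjugate to $q$. The symbol $c_q$ denotes a constant that depends only on $q$ and may change from line to line.

\paragraph{The split norm.} We record three elementary properties of \eqref{eq:split}.
\begin{lemma}\label{lem:split}
Let $1<q\le 2$ and let $1\le n\le n'$ be integers. Then
\begin{enumerate}
\item[(a)] $\sn x1=\|x\|_q$ and $\sn x{n'}\le\sn xn\le(n'/n)^{1/2}\sn x{n'}$;
\item[(b)] $\sn xn\le2n^{1/q-1/p}\|x\|_p$ for $1\le p\le q$;
\item[(c)] $\sn xn\ge n^{1/q-1}\sum_{i\le n}|x_i|$ for $n\le d$.
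\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\|u\|_q\le\|u\|_1$ and $0<1-1/q\le1/2$. For (b), let $u$ keep the $n$ entries of $x$ of largest magnitude. Then $\|u\|_1\le n^{1-1/p}\|x\|_p$. The remainder satisfies $\|v\|_\infty\le n^{-1/p}\|x\|_p$, so $\|v\|_q\le\|v\|_\infty^{1-p/q}\|x\|_p^{p/q}\le n^{1/q-1/p}\|x\|_p$. For (c), use $\sum_{i\le n}|x_i|\le\|u\|_1+n^{1-1/q}\|v\|_q$.
\end{proof}

\paragraph{Log-concave measures.}
We use the following standard facts; see \cite{BGVV14} for the first three and \cite{BCL94} for the last. In (F2) and (F3), $X$ is a linear function of a random vector with a log-concave density.
\begin{enumerate}
\item[(F1)] (Pr\'ekopa--Leindler) If $h,h_1,h_2\ge0$ are measurable and $h(\frac{w+w'}2)^2\ge h_1(w)h_2(w')$ for all $w,w'$, then $(\int h)^2\ge\int h_1\int h_2$.
\item[(F2)] (Gr\"unbaum) $\Pr(X\ge\E X)\ge1/e$.
\item[(F3)] (Borell) $(\E|X|^k)^{1/k}\le ck\,\E|X|$ for all $k\ge1$, where $c$ is universal.
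\item[(F4)] For $1<q\le2$, the function $\|v\|_q^2/(2(q-1))$ is $1$-strongly convex in $\ell_q$.
\end{enumerate}

\paragraph{Weighted regret in the Fenchel game.}
As in \cite{WA18}, round $t$ has weight $\alpha_t=t$. We put $A_t=\sum_{s\le t}\alpha_s$ and $\xav_t=A_t^{-1}\sum_{s\le t}\alpha_sx_s$. The payoff \eqref{eq:game} is affine in $x$, and $\sup_yg(x,y)=f(x)$. Hence the weighted regret of the $y$-player after $n$ rounds is
\begin{equation}\label{eq:regret}
\regy:=\sup_y\sum_{t=1}^n\alpha_tg(x_t,y)-\sum_{t=1}^n\alpha_tg(x_t,y_t)=A_nf(\xav_n)-\sum_{t=1}^n\alpha_tg(x_t,y_t).
\end{equation}
If $y=\nabla f(\xof)$, then $g(x,y)=f(\xof)+\lr y{x-\xof}$. So one query reveals the whole function $g(\cdot,y)$.

\section{A Faster Solution to the Fenchel Game via Better Hints}

Our $x$-player fixes a level $\lambda$ and keeps the set $\CC$ of points whose loss has never exceeded $\lambda$. Before each round it announces a point of $\CC$ as a hint of its next move. The $y$-player responds optimistically to the hint. If the $x$-player can then no longer play near the hint, the round is replayed.

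Formally, let $\XX$ be a compact convex set. A \emph{hint rule} on $\XX$ assigns a point $z(\CC)\in\CC$ to each nonempty compact convex $\CC\subseteq\XX$. The rule is \emph{$(M,\delta)$-accurate} if, along every chain $\CC_0\supseteq\CC_1\supseteq\cdots$ of such sets,
\[
\#\{k:\ \dist(z(\CC_{k-1}),\CC_k)>\delta\}\le M .
\]
Distances are measured in the norm in which $f$ is smooth.

\begin{algorithm}[h]
\caption{The Fenchel game with hints}\label{alg:game}
\begin{algorithmic}[1]
\STATE Input: a set $\XX\subseteq\K$, a hint rule $z$ on $\XX$, a tolerance $\delta$, a horizon $n$, a level $\lambda$.
\STATE Set $\CC\leftarrow\XX$ and $t\leftarrow1$.
\WHILE{$t\le n$}
\STATE The $x$-player announces $z_t=z(\CC)$.
\STATE The $y$-player plays $y_t=\nabla f(\xof_t)$, where $\xof_t=A_t^{-1}\big(\alpha_tz_t+\sum_{s<t}\alpha_sx_s\big)$.
\STATE Set $\CC\leftarrow\{x\in\CC:g(x,y_t)\le\lambda\}$. If $\CC$ is empty, stop without output.
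\STATE The $x$-player plays a point $x_t\in\CC$ nearest to $z_t$.
\STATE If $\|x_t-z_t\|\le\delta$, set $t\leftarrow t+1$. Otherwise replay round $t$ with the new $\CC$.
\ENDWHILE
\STATE Output $\xav_n$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the $y$-player}

The move $y_t$ maximizes $\alpha_tg(z_t,y)+\sum_{s<t}\alpha_sg(x_s,y)$. So the $y$-player runs \OFTL, with the hint $z_t$ where \cite{WA18} use $x_{t-1}$. Their regret bound carries over, in any norm. Below, $z_t,y_t,x_t$ denote the values in the last play of round $t$.

\begin{lemma}\label{lem:y}
If $f$ is $(\kappa,L)$-smooth, then $\regy\le\frac L\kappa\sum_{t=1}^n\alpha_t^\kappa A_t^{1-\kappa}\|x_t-z_t\|^\kappa$.
\end{lemma}
\begin{proof}
We have $\xav_t-\xof_t=\frac{\alpha_t}{A_t}(x_t-z_t)$. By \eqref{eq:descent},
\[
A_tf(\xav_t)\le A_tg(\xav_t,y_t)+\tfrac L\kappa\alpha_t^\kappa A_t^{1-\kappa}\|x_t-z_t\|^\kappa .
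\]
Since $g(\cdot,y_t)$ is affine and lies below $f$, we have $A_tg(\xav_t,y_t)\le A_{t-1}f(\xav_{t-1})+\alpha_tg(x_t,y_t)$, where the first term is zero for $t=1$. Sum over $t$ and use \eqref{eq:regret}.
\end{proof}

\begin{lemma}\label{lem:game}
Let $f$ be $(\kappa,L)$-smooth and let $z$ be $(M,\delta)$-accurate. Algorithm~\ref{alg:game} makes at most $n+M+1$ queries, all in $\XX$. If $\min_\XX f\le\lambda$, then it has an output, and $f(\xav_n)\le\lambda+2L\delta^\kappa n^{1-\kappa}$.
\end{lemma}
\begin{proof}
At most $n$ queries complete a round, at most $M$ cause a replay, and at most one empties $\CC$. A point of $\XX$ with $f\le\lambda$ is never removed, because $g(\cdot,y)\le f$. Every move satisfies $g(x_t,y_t)\le\lambda$, so \eqref{eq:regret} gives $f(\xav_n)\le\lambda+\regy/A_n$. Now apply Lemma~\ref{lem:y} with $\alpha_t^\kappa A_t^{1-\kappa}\le2^{\kappa-1}n^{2-\kappa}$, $A_n\ge n^2/2$ and $2^\kappa/\kappa\le2$.
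\end{proof}

\subsection{Analysis of the $x$-player}\label{sec:x}

It remains to construct an accurate hint rule. This is the main step of the paper.

\begin{theorem}\label{thm:hint}
For each $q\in(1,2]$ there is a constant $B\ge1$ with the following property. For all integers $d,n\ge1$, all $r>0$ and all $x_0\in\reals^d$, the set $\XX=\{x:\sn{x-x_0}n\le r\}$ has a hint rule that is $(Bn,\,Br/\sqrt n)$-accurate in $\ell_q$.
\end{theorem}

By translating and scaling, we may assume $x_0=0$ and $r=n^{1/q}$. Then $\XX\subseteq nB_1+n^{1/q}B_q$. Put $\gamma=2/q-1\in[0,1)$, so that $2/q^*+\gamma=1$ and $r/\sqrt n=n^{\gamma/2}$. In the Euclidean case $\gamma=0$, and we read $s^0$ as $1$ for all $s\ge0$.

Let $\theta$ and $\phi$ be the even, strictly convex functions on $\reals$ that vanish at $0$ and satisfy
\[
\theta'(s)=\int_0^s\frac{dt}{1+t^2}=\arctan s,\qquad\phi'(s)=\int_0^s\frac{dt}{|t|^\gamma+t^2}.
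\]
Both are Lipschitz: $|\theta'|\le\pi/2$ and $|\phi'|\le\frac1{1-\gamma}+1=\frac{q^*}2+1$. Let $U(\xi)=\sum_i\theta(\xi_i)$. For a triple $\zeta=(\xi,u,v)$ of vectors in $\reals^d$, define the convex function
\[
\Theta(\zeta)=U(\xi)+\sum_i\phi(u_i)+\frac{\|v\|_q^2}{2(q-1)n^{\gamma}}.
\]
For a nonempty compact convex $\CC\subseteq\XX$ and $w\in\reals^d$, let
\begin{equation}\label{eq:V}
V_\CC(w)=\min\big\{\Theta(w-u,u,v):\ \|u\|_1\le n,\ \|v\|_q\le n^{1/q},\ u+v\in\CC\big\}.
\end{equation}
The feasible set is nonempty, compact and convex, and the objective is strictly convex in $(u,v)$. So the minimizer $(u_\CC(w),v_\CC(w))$ is unique and continuous in $w$. Write $\xi_\CC(w)=w-u_\CC(w)$ and $\zeta_\CC=(\xi_\CC,u_\CC,v_\CC)$. The function $V_\CC$ is convex, as a partial minimum of a jointly convex function. We define a potential, a log-concave probability measure and the hint by
\begin{equation}\label{eq:hint}
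W(\CC)=\int_{\reals^d}e^{-V_\CC(w)}dw,\qquad\mu_\CC(dw)=\frac{e^{-V_\CC(w)}}{W(\CC)}\,dw,\qquad z(\CC)=\E_\CC[u_\CC+v_\CC],
\end{equation}
where $\E_\CC$ is expectation under $\mu_\CC$. The hint is an average of points of $\CC$, so it lies in $\CC$.

Since $\theta$ and $\phi$ are Lipschitz, for all $\CC$ and $w$ we have
\begin{equation}\label{eq:range}
-\tfrac\pi2n\;\le\;V_\CC(w)-U(w)\;\le\;\Big(\tfrac\pi2+\tfrac{q^*}2+1+\tfrac1{2(q-1)}\Big)n .
\end{equation}
Thus $\mu_\CC$ has exponential tails. Moreover, \emph{all values of $\log W$ lie in an interval of length $3q^*n$, whatever the dimension}. We will show that each wrong hint lowers $\log W$ by a constant.

We need two lemmas, which are proved in Appendix~\ref{app:two}. Both hold for every $\CC$. Let
\[
\Gamma(\zeta,\zeta')=\Theta(\zeta)+\Theta(\zeta')-2\,\Theta\big(\tfrac{\zeta+\zeta'}2\big)\ge0 .
\]

\begin{lemma}\label{lem:moments}
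For each $k\ge1$ and each coordinate $i$, the moment $\E_\CC|\xi_{\CC,i}|^k$ is bounded by a constant that depends only on $k$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $\ell$ be a linear function and $Q\ge0$ a continuous function such that
\begin{equation}\label{eq:cs}
\big(\ell(\zeta)-\ell(\zeta')\big)^2\le4\big(Q(\zeta)+Q(\zeta')\big)\,\Gamma(\zeta,\zeta')\qquad\text{for all }\zeta,\zeta'.
\end{equation}
If $\E_\CC Q(\zeta_\CC)\le\sigma^2$ with $\sigma>0$, then $\E_\CC|\ell(\zeta_\CC)-\E_\CC\ell(\zeta_\CC)|\le c_1\sigma$, where $c_1$ is universal.
\end{lemma}

The point $u_\CC+v_\CC$ need not have a log-concave law. We show that in each direction it is a log-concave variable plus a concentrated one. This is enough to use Gr\"unbaum's inequality.

\begin{lemma}\label{lem:drop}
Let $\CC'\subseteq\CC\subseteq\XX$ be nonempty, compact and convex. If $W(\CC')\ge0.95\,W(\CC)$, then $\dist(z(\CC),\CC')\le c_qn^{\gamma/2}$.
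\end{lemma}
\begin{proof}
Fix $a$ with $\|a\|_{q^*}=1$. By the separation theorem, it suffices to find $x'\in\CC'$ with $\lr a{x'-z(\CC)}\ge-c_qn^{\gamma/2}$.

\emph{Step 1: splitting the direction.} Let $S=\{i:\E_\CC|u_{\CC,i}|>1\}$. Since $\|u_\CC\|_1\le n$, we have $|S|\le n$. Define
\begin{align*}
\ell(\zeta)&=-\sum_{i\in S}a_i\xi_i+\sum_{i\notin S}a_iu_i+\lr av,\\
Q(\zeta)&=\sum_{i\in S}a_i^2(1+\xi_i^2)+\sum_{i\notin S}a_i^2\big(|u_i|^\gamma+u_i^2\big)+n^\gamma .
\end{align*}
Whenever $\xi+u=w$, we have
\begin{equation}\label{eq:decomp}
\lr a{u+v}=X(w)+\ell(\zeta),\qquad\text{where }X(w)=\sum_{i\in S}a_iw_i .
\end{equation}
We check \eqref{eq:cs}. Let $(h,b)$ be either $(\theta,\,1+s^2)$ or $(\phi,\,|s|^\gamma+s^2)$. Almost everywhere between $s$ and $s'$ we have $h''=1/b\ge1/(b(s)+b(s'))$. Therefore
\[
(s-s')^2\le4\big(b(s)+b(s')\big)\Big(h(s)+h(s')-2h\big(\tfrac{s+s'}2\big)\Big).
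\]
Similarly, by (F4), $\lr a{v-v'}^2\le\|v-v'\|_q^2$ is at most $4n^\gamma$ times the contribution of $v,v'$ to $\Gamma$. The Cauchy--Schwarz inequality over the terms of $\ell$ now gives \eqref{eq:cs}.

\emph{Step 2: bounding $Q$.} We claim that
\begin{equation}\label{eq:Q}
\E_\DD Q(\zeta_\DD)\le\sigma^2:=c_qn^\gamma\qquad\text{for both }\DD=\CC\text{ and }\DD=\CC'.
\end{equation}
By H\"older's inequality, $\sum_{i\in S}a_i^2\le n^\gamma$. So Lemma~\ref{lem:moments} bounds the expectation of the first sum in $Q$.

Now let $i\notin S$. Then $\E_\CC|w_i|\le1+\E_\CC|\xi_{\CC,i}|$ is bounded by a universal constant. Since $V_{\CC'}\ge V_\CC$ and $W(\CC')\ge0.95\,W(\CC)$, we have $\mu_{\CC'}\le2\mu_\CC$. So $\E_\DD|w_i|$ is bounded for both choices of $\DD$. Put $k=(2-\gamma)/(1-\gamma)$. From $u_{\DD,i}=w_i-\xi_{\DD,i}$, (F3) and Lemma~\ref{lem:moments}, we get $\E_\DD|u_{\DD,i}|^k\le c_q$. Let $m_i=\E_\DD|u_{\DD,i}|$. The inequalities of Jensen and H\"older give
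\[
\E_\DD|u_{\DD,i}|^\gamma\le m_i^\gamma,\qquad\E_\DD u_{\DD,i}^2\le m_i^\gamma\big(\E_\DD|u_{\DD,i}|^k\big)^{1-\gamma}\le c_qm_i^\gamma .
\]
Finally, $\sum_{i\notin S}a_i^2m_i^\gamma\le\|a\|_{q^*}^2\big(\sum_{i\notin S}m_i\big)^\gamma\le n^\gamma$. This proves \eqref{eq:Q}.

\emph{Step 3: choosing $w$.} Let $\Delta=V_{\CC'}-V_\CC\ge0$, and draw $w$ from $\mu_\CC$. Consider four bad events.
\begin{itemize}
\item $\ell(\zeta_\CC)<\E_\CC\ell(\zeta_\CC)-20c_1\sigma$. This has probability at most $0.05$, by Lemma~\ref{lem:conc}.
\item $Q(\zeta_\CC)>20\sigma^2$. This has probability at most $0.05$, by \eqref{eq:Q}.
\item $\Delta>1$. Since $\E_\CC[1-e^{-\Delta}]=1-W(\CC')/W(\CC)\le0.05$, this has probability at most $0.05/(1-e^{-1})<0.08$.
\item $\Delta\le1$ and $Q(\zeta_{\CC'})>60\sigma^2$. On $\{\Delta\le1\}$ we have $d\mu_\CC/d\mu_{\CC'}\le e$. So by \eqref{eq:Q} this has probability at most $e/60<0.05$.
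\end{itemize}
The total is less than $1/e$. By (F2), there is a point $w$ outside all four events with $X(w)\ge\E_\CC X$.

Write $\zeta=\zeta_\CC(w)$ and $\zeta'=\zeta_{\CC'}(w)$, and let $x\in\CC$ and $x'\in\CC'$ be the corresponding sums $u+v$. By \eqref{eq:decomp}, $\lr a{x-z(\CC)}\ge-20c_1\sigma$. The midpoint of $\zeta$ and $\zeta'$ is feasible in the problem that defines $V_\CC(w)$, so its value is at least $\Theta(\zeta)$. Hence
\[
\Gamma(\zeta,\zeta')\le\Theta(\zeta')-\Theta(\zeta)=\Delta(w)\le1 .
\]
By \eqref{eq:decomp} and \eqref{eq:cs}, $|\lr a{x'-x}|=|\ell(\zeta')-\ell(\zeta)|\le\sqrt{320}\,\sigma\le18\sigma$. Thus $\lr a{x'-z(\CC)}\ge-(20c_1+18)\sigma$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hint}]
Along a decreasing chain, $W$ is nonincreasing. By Lemma~\ref{lem:drop}, each index $k$ with $\dist(z(\CC_{k-1}),\CC_k)>c_qn^{\gamma/2}$ lowers $\log W$ by more than $0.05$. By \eqref{eq:range}, there are at most $60q^*n$ such indices.
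\end{proof}

\subsection{Convergence rate}\label{sec:rate}

Algorithm~\ref{alg:game} needs a level. Algorithm~\ref{alg:level} searches for one and loses only a constant factor.

\begin{algorithm}[h]
\caption{Searching for the level}\label{alg:level}
\begin{algorithmic}[1]
\STATE Input: $\epsilon>0$; sets $\XX_0,\dots,\XX_J\subseteq\K$ with hint rules and tolerances $\delta_j$; a point $x_0\in\XX_0$.
\STATE Set $\epsilon_j=8^{J-j}\epsilon/2$ for $j=0,\dots,J$.
\STATE Query $x_0$, let $\hat x$ minimize $\lr{\nabla f(x_0)}{\cdot}$ over $\XX_0$, and query $\hat x$.
\FOR{$j=0,\dots,J$, repeating each value of $j$ fourteen times}
\STATE Run Algorithm~\ref{alg:game} on $\XX_j$ with $\delta=\delta_j$, $n=2^j$ and $\lambda=f(\hat x)-2\epsilon_j$.
\STATE If there is an output, query it, and let it replace $\hat x$ if its value is smaller.
\ENDFOR
\STATE Output $\hat x$.
\end{algorithmic}
\end{algorithm}

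\begin{lemma}\label{lem:level}
Let $f$ be $(\kappa,L)$-smooth. Suppose that, for each $j$, the rule on $\XX_j$ is $(B2^j,\delta_j)$-accurate and $2L\delta_j^\kappa2^{j(1-\kappa)}\le\epsilon_j$. Suppose also that $\diam\XX_0\le2\delta_0$. Then Algorithm~\ref{alg:level} makes at most $30(B+3)2^J$ queries. For every $x\in\bigcap_j\XX_j$, its second query has value at most $f(x)+2\epsilon_0$, and its output has value at most $f(x)+\epsilon$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:game}, the number of queries is at most $2+14\sum_j(B+3)2^j\le30(B+3)2^J$. By \eqref{eq:descent} and convexity, the first $\hat x$ satisfies $f(\hat x)-f(x)\le L(2\delta_0)^\kappa\le2\epsilon_0$.

We show by induction that $f(\hat x)-f(x)\le2\epsilon_j$ after stage $j$. At the start of the stage this gap is at most $16\epsilon_j$, and it never increases. While it exceeds $2\epsilon_j$, we have $\lambda\ge f(x)$. Lemma~\ref{lem:game} then produces a point of value at most $\lambda+\epsilon_j=f(\hat x)-\epsilon_j$. So fourteen runs suffice. Finally, $2\epsilon_J=\epsilon$.
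\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $1<q\le2$ and $1\le\kappa\le2$. Let $\K\subseteq\reals^d$ be closed and convex, and let $x_0\in\K$. There is a deterministic algorithm, which takes only $q,\kappa,L,\K,x_0$ and $\epsilon>0$ as input and queries only points of $\K$, with the following guarantee. Let $f$ be convex and $(\kappa,L)$-smooth in $\ell_q$. For every $x^*\in\K$ and every $T\ge2$ such that
\begin{equation}\label{eq:main}
c_q\,\frac{L\,\sn{x^*-x_0}T^{\kappa}}{T^{3\kappa/2-1}}\le\epsilon,
\end{equation}
the best of the first $T$ query points has value at most $f(x^*)+\epsilon$. The constant $c_q$ depends only on $q$.
\end{theorem}
\begin{proof}
Let $B$ be as in Theorem~\ref{thm:hint}. Run Algorithm~\ref{alg:level} for $J=0,1,2,\dots$ in turn. In run $J$, define $r_j$ by $2L(Br_j)^\kappa2^{j(1-3\kappa/2)}=\epsilon_j$, and use
\[
\XX_j=\{x\in\K:\sn{x-x_0}{2^j}\le r_j\},\qquad\delta_j=Br_j2^{-j/2},
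\]
with the rule of Theorem~\ref{thm:hint} restricted to subsets of $\XX_j$. Since $\diam\XX_0\le2r_0\le2\delta_0$, the hypotheses of Lemma~\ref{lem:level} hold. Run $J$ therefore ends within the first $B_12^J$ queries, where $B_1=60(B+3)$.

Put $\err(n)=2L\big(B\sn{x^*-x_0}n\big)^\kappa n^{1-3\kappa/2}$. Then $x^*\in\XX_j$ if and only if $\err(2^j)\le\epsilon_j$. By Lemma~\ref{lem:split}(a),
\begin{equation}\label{eq:cube}
\err(n)\le(T/n)^{2\kappa-1}\err(T)\le(T/n)^3\err(T)\qquad(n\le T).
\end{equation}
Take $c_q=4B^2(2B_1)^3$ in \eqref{eq:main}, so that $(2B_1)^3\err(T)\le\epsilon/2$. Let $J\ge0$ be the largest integer with $B_12^J\le T$, or let $J=0$ if there is none. In both cases $2^J\le T\le2B_12^J$. By \eqref{eq:cube}, $\err(2^j)\le8^{J-j}\epsilon/2=\epsilon_j$ for all $j\le J$. So $x^*$ lies in every set $\XX_j$ of run $J$.

If $T\ge B_1$, run $J$ ends within $T$ queries. Its output is a query point of value at most $f(x^*)+\epsilon$. If $T<B_1$, then $J=0$, and already the second query has value at most $f(x^*)+2\epsilon_0=f(x^*)+\epsilon$.
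\end{proof}

Any $1$-strongly convex regularizer has Bregman divergence $D\ge\frac12\|x^*-x_0\|_q^2\ge\frac12\sn{x^*-x_0}T^2$. So in these norms Theorem~\ref{thm:main} contains the $O(LD/T^2)$ rate of \cite{WA18}. Combining it with Lemma~\ref{lem:split}(b) gives the following statement in the Euclidean case.

\begin{corollary}\label{cor:adapt}
Let $f$ be convex and $L$-smooth in $\ell_2$, and let $x^*$ minimize $f$ over $\K$. Without any information about $x^*$, the algorithm queries an $\epsilon$-optimal point within
\[
O\bigg(1+\min_{1\le p\le2}\Big(\frac{L\|x^*-x_0\|_p^2}{\epsilon}\Big)^{\frac p{p+2}}\bigg)
\]
queries, where the implied constant is universal.
\end{corollary}
The choice $p=2$ is Nesterov's bound. The choice $p=1$ is the rate $O(L\|x^*-x_0\|_1^2/T^3)$.

\textbf{Remark:} It matters that we count wrong hints and do not sum their errors. Start from the simplex in $\reals^{T+1}$, and at each step restrict to the face on which the largest coordinate of the current hint vanishes. When $j$ coordinates remain, any rule must move by at least $1/j$ in $\ell_2$. So every rule has path length $\Omega(\log T)$; this example is given for the Steiner point in \cite{L26}. A worst-case path length bound therefore cannot be free of logarithms. On the other hand, fewer than $1/\delta$ of the numbers $1/j$ exceed $\delta$, and Lemma~\ref{lem:game} uses only such a count.

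\section{The rate is optimal on every symmetric body}

\subsection{A lower bound in an arbitrary norm}

Guzm\'an and Nemirovski \cite{GN15} prove lower bounds by smoothing a maximum of linear functions. Their smoothing is local in all directions, and in $\ell_\infty$ this costs a logarithm. However, the resisting oracle only has to hide \emph{later} linear functions behind earlier ones. A one-sided soft maximum does this at constant cost. The proof is in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:lower}
Let $\|\cdot\|$ be any norm, let $\K$ be compact and convex, and let $m=T+1$. Suppose $a_1,\dots,a_m$ have dual norm at most $1$. Suppose also that, for some $\delta>0$ and every $\eta\in\{\pm1\}^m$, some $x\in\K$ satisfies $\eta_i\lr{a_i}x\le-\delta$ for all $i$. Then
\[
\Err_T(\K)\ge\frac{L\delta^\kappa}{4(8m)^{\kappa-1}} .
\]
\end{lemma}

\subsection{Symmetric bodies}

Call $\K$ \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Let $r_T(\K)=\max_{x\in\K}\sn xT$.

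\begin{theorem}\label{thm:sym}
There are universal constants $c,c_0>0$ such that the following holds. Let $\K\subseteq\reals^d$ be a symmetric convex body, let $1\le\kappa\le2$, and measure smoothness in $\ell_q$ with $1<q\le2$. If $T\ge2$ and $d\ge2c_0T$, then
\[
c\,\frac{L\,r_T(\K)^\kappa}{T^{3\kappa/2-1}}\;\le\;\Err_T(\K)\;\le\;c_q\,\frac{L\,r_T(\K)^\kappa}{T^{3\kappa/2-1}} .
\]
The upper bound holds in every dimension.
\end{theorem}
The upper bound is Theorem~\ref{thm:main} with $x_0=0$. The lower bound is proved in Appendix~\ref{app:sym}.

\subsection{The $\ell_p/\ell_q$ problem}

\begin{corollary}\label{cor:lp}
Let $1\le p\le2$, $p<q\le\infty$ and $1\le\kappa\le2$, and measure smoothness in $\ell_q$. If $T\ge2$ and $d\ge2c_0T$, then
\[
\Err_T(RB_p)=\Theta\bigg(\frac{LR^\kappa}{T^{\kappa\left(1+1/p-(1/q-1/2)_+\right)-1}}\bigg).
\]
The implied constants depend only on $q$, and they are universal for $q\ge2$. The upper bound holds in every dimension.
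\end{corollary}
\begin{proof}
Let $q\le2$. Lemma~\ref{lem:split}(b) gives $r_T(RB_p)\le2RT^{1/q-1/p}$. Lemma~\ref{lem:split}(c), applied to the vector whose first $T$ entries equal $RT^{-1/p}$ and whose other entries vanish, gives $r_T(RB_p)\ge RT^{1/q-1/p}$. Now apply Theorem~\ref{thm:sym}.

Let $q>2$. A function that is $(\kappa,L)$-smooth in $\ell_q$ is also $(\kappa,L)$-smooth in $\ell_2$. So the upper bound follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:split}(b) with $q=2$. For the lower bound, apply Lemma~\ref{lem:lower} to the first $T+1$ coordinate vectors, with $\delta=R(T+1)^{-1/p}$.
\end{proof}

In the remaining range $2<p<q$, the upper bound is classical \cite{NN85,GN15}, and the last step of the proof still gives the matching lower bound.

For $(p,q)=(1,2)$ we obtain $\Theta(LR^2/T^3)$ for smooth functions and $\Theta(LR/T)$ for nonsmooth ones. Loginov et al.\ \cite[Theorem 1]{L26} prove that randomized algorithms have expected error at least $2^{-50}LR^2/T^3$ in the smooth case when $d\ge32T+1$. So in that case our rate is also optimal among randomized algorithms.

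Theorem~\ref{thm:sym} also separates bodies whose rates differ only by logarithms. Let $\K$ consist of the vectors whose $k$ largest magnitudes sum to at most $1+\log k$ for every $k$, and take $q=\kappa=2$. This body contains $(1/i)_{i\le d}$, and the $i$-th largest magnitude of any of its points is at most $(1+\log i)/i$. Lemma~\ref{lem:split}(c) and a split after the $T$ largest entries give $r_T(\K)=\Theta(\log T/\sqrt T)$. So the minimax error on this body is $\Theta(L\log^2T/T^3)$.

\section{Arbitrary Bodies and Gaussian Width}\label{sec:width}

The construction of Section~\ref{sec:x} has a rotation-invariant version. Let $\omega(P)=\E\max_{u\in P}\lr Gu$ be the Gaussian width of $P$, where $G$ is a standard Gaussian vector. The next two results are proved in Appendix~\ref{app:width}.

\begin{theorem}\label{thm:width}
Let $\K$ and $P$ be compact convex sets with $\K\subseteq P+rB_2$, where $r\ge0$, and measure smoothness in $\ell_2$. There is a universal constant $c$ such that, for all $T\ge2$ and $1\le\kappa\le2$,
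\[
\Err_T(\K)\le c\,\frac{L\,\big(\omega(P)/\sqrt T+r\big)^\kappa}{T^{3\kappa/2-1}} .
\]
In particular, $L$-smooth functions can be minimized over any convex body $\K$ at the rate $O(L\,\omega(\K)^2/T^3)$.
\end{theorem}
On the $\ell_1$ ball this bound would lose a factor $\log d$, which is why Section~\ref{sec:x} uses exponential tails. On matrix balls it is sharp.

\begin{corollary}\label{cor:schatten}
Let $\K$ be the Schatten-$p$ ball of radius $R$ in $\reals^{N\times N}$, with $1\le p\le2$, and measure smoothness in the Frobenius norm. For $2\le T<N^2$, with universal constants,
\[
\Err_T(\K)=\Theta\bigg(\frac{LR^\kappa}{\lceil T/N\rceil^{\kappa(1/p-1/2)}\;T^{3\kappa/2-1}}\bigg).
\]
\end{corollary}
For smooth functions on the nuclear norm ball, the rate is thus $LR^2/T^2$ up to $T=N$, and $LR^2N/T^3$ for $N<T<N^2$.

\appendix

\section{Two lemmas on the measure $\mu_\CC$}\label{app:two}

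The set $\CC$ is fixed in this section, and we drop it from the notation.

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Keeping the minimizer at $w$ in \eqref{eq:V} gives
\[
V(w+h)\le V(w)+U(\xi(w)+h)-U(\xi(w))\qquad\text{for all }h.
\]
Since $V$ is convex and $U$ is differentiable, $V$ is differentiable and $\nabla V(w)=\nabla U(\xi(w))$.

We next show that $\xi_i$ is a nondecreasing $1$-Lipschitz function of $w_i$. Minimizing over $v$ first, write $V(w)=\min_uU(w-u)+\psi(u)$ with $\psi$ convex and extended-valued. Optimality gives $\nabla U(\xi(w))\in\partial\psi(u(w))$. Let $w'=w+se_i$, where $s>0$ and $e_i$ is the $i$-th coordinate vector, and let $\xi',u'$ be the values at $w'$. The subdifferential $\partial\psi$ is monotone, and $u'-u=se_i-(\xi'-\xi)$. Hence
\[
s\big(\theta'(\xi_i')-\theta'(\xi_i)\big)\ge\sum_j\big(\theta'(\xi_j')-\theta'(\xi_j)\big)(\xi_j'-\xi_j)\ge\big(\theta'(\xi_i')-\theta'(\xi_i)\big)(\xi_i'-\xi_i)\ge0 .
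\]
As $\theta'$ is strictly increasing, it follows that $0\le\xi_i'-\xi_i\le s$.

Let $k\ge1$ be an integer, and integrate by parts in $w_i$. This is valid because $\xi_i$ is Lipschitz in $w_i$, $|\xi_i-w_i|\le n$, and $e^{-V}$ decays exponentially by \eqref{eq:range}. We get
\[
\E\big[|\xi_i|^k\arctan|\xi_i|\big]=\E\big[\xi_i|\xi_i|^{k-1}\,\partial_iV\big]=\E\big[\partial_i\big(\xi_i|\xi_i|^{k-1}\big)\big]\le k\,\E|\xi_i|^{k-1}.
\]
Since $\arctan s\ge\pi/4$ for $s\ge1$, this gives $\E|\xi_i|^k\le1+\frac{4k}\pi\E|\xi_i|^{k-1}$. Induction proves the lemma for integers $k$, and Jensen's inequality extends it to all $k\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The feasible set in \eqref{eq:V} is convex. So for all $w,w'$,
\[
2V\big(\tfrac{w+w'}2\big)\le2\,\Theta\big(\tfrac{\zeta(w)+\zeta(w')}2\big)=V(w)+V(w')-\Gamma(\zeta(w),\zeta(w')).
\]
Let $E_1,E_2$ be measurable sets with $\Gamma(\zeta(w),\zeta(w'))\ge\tau$ for all $w\in E_1$ and $w'\in E_2$. Apply (F1) with $h=e^{-V-\tau/2}$, $h_1=e^{-V}1_{E_1}$ and $h_2=e^{-V}1_{E_2}$. This gives
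\begin{equation}\label{eq:two}
\mu(E_1)\,\mu(E_2)\le e^{-\tau}.
\end{equation}
Regard $\ell$ and $Q$ as functions of $w$ through $\zeta(w)$, and let $m$ be a median of $\ell$. For $s\ge1$, take
\[
E_1=\{\ell\le m,\ Q\le4\sigma^2\},\qquad E_2=\{\ell\ge m+s\sigma,\ Q\le s^{3/2}\sigma^2\}.
\]
By Markov's inequality, $\mu(E_1)\ge1/4$ and $\mu(Q>s^{3/2}\sigma^2)\le s^{-3/2}$. By \eqref{eq:cs}, we may take $\tau=s^2/(16+4s^{3/2})$ in \eqref{eq:two}. Therefore
\[
\mu(\ell\ge m+s\sigma)\le s^{-3/2}+4\exp\Big(-\frac{s^2}{16+4s^{3/2}}\Big)\le s^{-3/2}+4e^{-\sqrt s/20}.
\]
The same bound holds for the lower tail. The right side is integrable on $[1,\infty)$, so $\E|\ell-m|$ is at most a universal constant times $\sigma$. Finally, $\E|\ell-\E\ell|\le2\,\E|\ell-m|$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\paragraph{A one-sided soft maximum.}
Let $\chi(s)=e^{s-1}$ for $s\le1$ and $\chi(s)=s$ for $s\ge1$. This function is convex and continuously differentiable. Its derivative lies in $(0,1]$, and $\log\chi'$ is $1$-Lipschitz. Also
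\begin{equation}\label{eq:chi}
\max\{s,0\}\le\chi(s)\le\log(1+e^s).
\end{equation}
For $s\le1$, the upper bound follows from $e^x\le1+(e-1)x$ on $[0,1]$, applied to $x=e^{s-1}$. For $s\in\reals^m$, define
\[
M_m(s)=s_m,\qquad M_t(s)=M_{t+1}(s)+\chi\big(s_t-M_{t+1}(s)\big)\quad(1\le t<m).
\]
The map $(a,b)\mapsto b+\chi(a-b)$ is convex and nondecreasing in $b$, so each $M_t$ is convex. We need three more properties.

(i) By \eqref{eq:chi} and induction, $\max_{j\ge t}s_j\le M_t(s)\le\log\sum_{j\ge t}e^{s_j}$.

(ii) The gradient $\nabla M_t$ is a probability vector, and it is $4$-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed,
\[
\nabla M_t=p_te_t+(1-p_t)\nabla M_{t+1},\qquad p_t=\chi'(s_t-M_{t+1}),
\]
which gives the first claim. For the second, move $s$ along a line at unit $\ell_\infty$ speed, and denote derivatives by dots. All these functions are locally Lipschitz. The quantity $s_t-M_{t+1}$ changes at speed at most $2$, so $|\dot p_t|\le2p_t$ almost everywhere. By backward induction on $t$, almost everywhere,
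\[
\|\nabla\dot M_t\|_1\le|\dot p_t|\,\|e_t-\nabla M_{t+1}\|_1+(1-p_t)\|\nabla\dot M_{t+1}\|_1\le4p_t+4(1-p_t)=4 .
\]

(iii) Suppose $t<m$ and $s_j\le s_t-2(j-t)$ for all $j>t$. By (i), $M_{t+1}(s)\le s_t-\log(e^2-1)<s_t-1$. So $M_t$ equals the $t$-th coordinate in a neighborhood of $s$. In that neighborhood, $M_1$ agrees with the function defined by the same recursion with $t$ in place of $m$.

\paragraph{The resisting oracle.}
Let $\rho=\delta/(4m)$. Treat the output of the algorithm as its $m$-th query. At the $t$-th query $x^{(t)}$, choose an unused index $i_t$ that maximizes $|\lr{a_{i}}{x^{(t)}}|$. Choose its sign so that $\eta_{i_t}\lr{a_{i_t}}{x^{(t)}}\ge0$. Define
\[
s_t(x)=\rho^{-1}\eta_{i_t}\lr{a_{i_t}}x-2t,\qquad F(x)=\rho\,M_1\big(s_1(x),\dots,s_m(x)\big).
\]
The hypothesis of (iii) holds at $x^{(t)}$, whatever the later choices are. So the value and gradient of $F$ at $x^{(t)}$ depend only on the first $t$ choices. The oracle can therefore answer consistently with a fixed multiple of $F$, which we choose below.

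By (i), $F(x^{(m)})\ge\rho\,s_m(x^{(m)})\ge-2m\rho=-\delta/2$. At the point $x\in\K$ given by the hypothesis for the signs $\eta$, (i) gives $F(x)\le-\delta+\rho\log\sum_{j\ge1}e^{-2j}\le-\delta$. So the error on $F$ is at least $\delta/2$.

By (ii), for all distinct $x,x'$,
\[
\|\nabla F(x)-\nabla F(x')\|_*\le\min\{2,\ 4\|x-x'\|/\rho\}\le2(8m/\delta)^{\kappa-1}\|x-x'\|^{\kappa-1}.
\]
Thus $f=\frac L2\big(\frac\delta{8m}\big)^{\kappa-1}F$ is $(\kappa,L)$-smooth, and the error on $f$ is at least $L\delta^\kappa/(4(8m)^{\kappa-1})$. \qed

\section{Proof of the lower bound in Theorem~\ref{thm:sym}}\label{app:sym}

Let $m=T+1$ and $n=c_0m$, where the integer $c_0\ge1$ is fixed below. Then $n\le2c_0T\le d$.

\paragraph{A sign matrix.}
We recall a standard fact of Kashin type. If $c_0$ is large enough, there is a matrix $H\in\{\pm1\}^{m\times n}$ with
\begin{equation}\label{eq:kashin}
\|H^\top y\|_1\ge\tfrac n4\|y\|_2\qquad\text{for all }y\in\reals^m.
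\end{equation}
To see this, take independent random signs. With probability at least $1/2$, the operator norm of $H$ is at most $c_2\sqrt n$, where $c_2$ is universal \cite[Theorem 4.4.5]{Ver18}. For a fixed unit vector $y$, $\|H^\top y\|_1$ is a sum of $n$ independent copies of a variable $Y\ge0$ with $\E Y^2=1$ and $\E Y^4\le3$. H\"older's inequality gives $\E Y\ge1/\sqrt3$. So $\E e^{-sY}\le\exp(-s/\sqrt3+s^2/2)$ for $s\ge0$, and the sum is below $n/2$ with probability at most $e^{-n/400}$. Take a union bound over a $\frac1{4c_2}$-net of the sphere of size at most $(1+8c_2)^m$. For large $c_0$, the failure probability is below $1/2$. Passing from the net to the sphere loses at most $\sqrt n\cdot c_2\sqrt n/(4c_2)=n/4$. This proves \eqref{eq:kashin}.

By comparing support functions, $H[-1,1]^n$ contains the Euclidean ball of radius $n/4$. In particular, it contains $\frac{\sqrt n}4\{\pm1\}^m$.

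\paragraph{A cube inside $\K$.}
Choose $x\in\K$ with $\sn xT=r_T(\K)$ and $x_1\ge x_2\ge\dots\ge0$. Put $\beta=\sn xn/(4n^{1/q})$. We claim that there are disjointly supported vectors $b_1,\dots,b_n$ such that $\|b_j\|_q=\beta$ and $\sum_js_jb_j\in\K$ for all $s\in[-1,1]^n$.

Since $\K$ is convex and invariant under sign changes, it is closed under shrinking the magnitudes of coordinates. So it suffices to find disjointly supported $b_j$ with $\|b_j\|_q\ge\beta$ and $\sum_jb_j\in\K$. Let $h=\frac1n\sum_{i\le n}x_i$ and $\tau=(\sum_{i>n}x_i^q)^{1/q}$. Splitting $x$ after its $n$-th entry gives $\sn xn\le n^{1/q}h+\tau$.

Suppose first that $\tau^q\le2nh^q$. Then $\sn xn\le3n^{1/q}h$, so $h\ge\beta$. Take $b_j=he_j$. The sum of these vectors lies in $\K$: erase the tail of $x$ and average over permutations of the first $n$ entries.

Suppose instead that $\tau^q>2nh^q$. Then $\sn xn\le2\tau$, and $x_i^q\le h^q<\tau^q/(2n)$ for all $i>n$. Group these indices greedily, closing a group as soon as its sum of $x_i^q$ reaches $\tau^q/(2n)$. Each closed group has sum below $\tau^q/n$, so at least $n$ groups close. Let $b_j$ be the restriction of $x$ to the $j$-th group. Then $\|b_j\|_q\ge\tau/(2n)^{1/q}\ge\beta$. This proves the claim.

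\paragraph{Conclusion.}
Let $b_j^*$ have the same support as $b_j$, with $\|b_j^*\|_{q^*}=1$ and $\lr{b_j^*}{b_j}=\beta$. Put $a_i=n^{-1/q^*}\sum_jH_{ij}b_j^*$. Then $\|a_i\|_{q^*}=1$ and $\lr{a_i}{\sum_js_jb_j}=n^{-1/q^*}\beta\,(Hs)_i$. So Lemma~\ref{lem:lower} applies with
\[
\delta=n^{-1/q^*}\beta\,\frac{\sqrt n}4=\frac{\sn xn}{16\sqrt n}\ge\frac{\sqrt T\,r_T(\K)}{16n}\ge\frac{r_T(\K)}{32c_0\sqrt T},
\]
where the first inequality is Lemma~\ref{lem:split}(a). Since $m\le2T$, the lower bound follows. \qed

\section{Proofs of Theorem~\ref{thm:width} and Corollary~\ref{cor:schatten}}\label{app:width}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Put $\rho_n=\omega(P)/\sqrt n+r$. Comparing $P$ with a longest segment inside it gives $\diam P\le\sqrt{2\pi}\,\omega(P)$. So $\diam\K\le3\rho_1$, and we may assume $\rho_n>0$. We show that, for every $n$, the set $\K$ has a $(Bn,B\rho_n/\sqrt n)$-accurate hint rule, with a universal $B\ge2$.

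Scale so that $\rho_n=\sqrt n$. Then $\omega(P)\le n$ and $r\le\sqrt n$. Use \eqref{eq:hint} with
\[
\Theta(\xi,u,v)=\tfrac12\|\xi\|_2^2+\tfrac12\|v\|_2^2,\qquad V_\CC(w)=\min\{\Theta(w-u,u,v):u\in P,\ \|v\|_2\le r,\ u+v\in\CC\}.
\]
Fixing one feasible pair gives $W(\CC)\ge(2\pi)^{d/2}e^{-n/2}$. In the other direction,
\[
W(\CC)\le\int e^{-\dist(w,P)^2/2}\,dw=(2\pi)^{d/2}\,\E\exp\max_{u\in P}\big(\lr Gu-\tfrac12\|u\|_2^2\big)\le(2\pi)^{d/2}e^{\omega(P)}.
\]
The last step is the McMullen--Vitale inequality \cite{M91,V96}, which holds for every compact convex $P$. So all values of $\log W$ lie in an interval of length $3n/2$.

Given a unit vector $a$, take $X(w)=\lr aw$, $\ell(\zeta)=\lr a{v-\xi}$ and $Q\equiv1$. Here $\Gamma(\zeta,\zeta')=\frac14\|\xi-\xi'\|_2^2+\frac14\|v-v'\|_2^2$. So \eqref{eq:cs}, \eqref{eq:decomp} and \eqref{eq:Q} hold with $\sigma=1$. The proof of Lemma~\ref{lem:conc} and Step 3 of the proof of Lemma~\ref{lem:drop} use only these relations and the convexity of $\Theta$ and of the feasible set. Hence each hint that misses by more than $20c_1+18$ lowers $\log W$ by more than $0.05$. This happens at most $30n$ times, which gives the hint rule.

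Now put $\err(n)=2L(B\rho_n)^\kappa n^{1-3\kappa/2}$. Since $\rho_n\le(T/n)^{1/2}\rho_T$ for $n\le T$, inequality \eqref{eq:cube} holds. Choose $B_1$ and $J$ as in the proof of Theorem~\ref{thm:main}. Run Algorithm~\ref{alg:level} once, with $\XX_j=\K$, $\delta_j=B\rho_{2^j}2^{-j/2}$ and $\epsilon=2(2B_1)^3\err(T)$. By \eqref{eq:cube} and $\diam\K\le3\rho_1\le2\delta_0$, the hypotheses of Lemma~\ref{lem:level} hold. As in that proof, the best of the first $T$ queries is $\epsilon$-optimal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:schatten}]
Let $k=\lceil T/N\rceil$. If $k=1$, apply Theorem~\ref{thm:width} with $P=\{0\}$ and $r=R$. Otherwise $kN\le2T$. Split the singular values after the $k$ largest, as in Lemma~\ref{lem:split}(b). This shows that $\K\subseteq P+rB_2$, where $P$ is the nuclear norm ball of radius $Rk^{1-1/p}$ and $r=Rk^{1/2-1/p}$. An $N\times N$ standard Gaussian matrix has expected operator norm at most $2\sqrt N$ \cite[Theorem 7.3.1]{Ver18}. So $\omega(P)/\sqrt T\le2r\sqrt{kN/T}\le3r$, and Theorem~\ref{thm:width} gives the upper bound.

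For the lower bound, let $k'=\lceil(T+1)/N\rceil\le\min\{2k,N\}$. Fix $T+1$ positions in the first $k'$ rows. A matrix with entries $\pm\delta$ in these positions and zeros elsewhere has rank at most $k'$. Its Schatten-$p$ norm is therefore at most $(k')^{1/p-1/2}\delta\sqrt{T+1}$. Apply Lemma~\ref{lem:lower} to these coordinates, with $\delta=R(k')^{1/2-1/p}/\sqrt{T+1}$.
\end{proof}

\end{document}
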